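# Efficiency Induces Memorization: Exponential Information-Computation Gaps for Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that differential privacy creates computational barriers in a standard statistical model at its conventional parameters: constant $\varepsilon$, inverse-polynomial $\delta$, and constant success probability. Each sample is a graph on $p$ vertices drawn from a planted clustering model, and the task is classification, estimation of subgraph densities, or sampling. Without privacy, each task is solved in near-linear time from $O(1)$ samples. With privacy and unbounded time, $O(\log p)$ samples suffice. Assuming the ordinary planted clique conjecture, polynomial-time private algorithms need $\tilde\Theta(k)$ samples, where the community size $k$ can be nearly $p^{1/4}$. The lower bound allows arbitrary classifiers and polynomially large $\varepsilon$, and it extends to classifying two spherical Gaussians with structured sparse means.

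The same argument shows that memorization can be necessary for purely computational reasons. Given $O(1)$ samples, every accurate efficient learner retains almost a full sample's worth of irrelevant information, while an inefficient learner retains $O(1)$ bits.

## 1 Introduction

A private estimator is judged by its accuracy, its sample size and its running time. Under *differential privacy* (DP) [DMNS06], the tradeoff between the first two is well understood for many problems. Much less is known about the third.

Georgiev and Hopkins [GH22] asked whether privacy introduces computational barriers in statistics, where data come from a natural distribution. They showed that an $(\varepsilon,\delta)$-DP algorithm with failure probability $\beta$ tolerates roughly $\min\{\log(1/\beta),\log(1/\delta)\}/\varepsilon$ corrupted samples. Private algorithms therefore inherit the hardness of robust estimation, which gives a $k$-versus-$k^2$ gap for sparse mean estimation.

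For constant $\varepsilon$, that argument needs both $\beta$ and $\delta$ to be extremely small. At the conventional parameters it gives robustness to only $O(1)$ corruptions, which any algorithm can obtain by subsampling. This leaves the following question.

> *Question 1: Does privacy create information-computation gaps in natural statistical problems when $\varepsilon$ and $\beta$ are constants and $\delta$ is inverse-polynomial?*

A related line of work shows that some problems force every accurate learner to *memorize* irrelevant details of its training set [BBFST21, FKL25]. Those results hold regardless of running time, so they do not tell us whether computation matters.

> *Question 2: Can a bound on running time force a learner to memorize data that it could otherwise discard?*

We answer both questions affirmatively, assuming the planted clique conjecture.

### 1.1 Our Contributions

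We prove (a) a meta-theorem limiting what efficient private mechanisms can release, (b) exponential gaps in sample complexity for three tasks, tight up to logarithmic factors, and (c) a computational lower bound on memorization.

**The model.** We use the planted clustering model, a stochastic block model with background vertices [CX16]. A *structure* $\sigma$ is a family of disjoint $k$-subsets of $[p]$, called communities. It is *admissible* if it has at least $p/(20k)$ of them. Let $E(\sigma)$ be the set of pairs lying inside a community. A graph $x\sim P_\sigma$ has independent entries $x_e\in\{\pm1\}$, indexed by pairs $e$, with means
$$\mu_e=\rho\cdot\mathbf 1\{e\in E(\sigma)\}.$$
Each individual contributes one graph, such as a brain network, so a whole graph is the unit of privacy. The parameters $p,k,\rho$ are public. Fix a constant $\beta\in(0,1/2)$. Each task below must be solved for all admissible structures.

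- *Classification.* The unknown structures $\sigma_0,\sigma_1$ satisfy $|E(\sigma_0)\setminus E(\sigma_1)|,\ |E(\sigma_1)\setminus E(\sigma_0)|\ge pk/100$. Samples are pairs $(x,y)$ with $y$ a uniform bit and $x\sim P_{\sigma_y}$. Output a classifier with expected test error at most $\beta$.
- *Estimation.* Given samples from $P_\sigma$, output $\hat\mu$ with entries in $[-1,1]$. With probability $1-\beta$, the averages of $\hat\mu$ and $\mu$ over the pairs of every $k$-set must agree to within $\rho/4$.
- *Sampling.* Given samples from $P_\sigma$, output one graph whose law, over the samples and the algorithm's coins, is within total variation distance $\beta$ of $P_\sigma$.

**Table 1: Sample complexity of all three tasks, in the setting of Theorem 1.1.**

| Algorithm | Private | Runtime | Samples |
|---|---|---|---|
| Keep an example (Proposition 5.1) | no | near-linear | $O(1)$ |
| Recover, then aggregate (Proposition 5.3) | yes | exponential | $O(\log p)$ |
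| Threshold, then aggregate (Proposition 5.3) | yes | polynomial | $O(k\log p)$ |
| Any algorithm (Corollaries 4.1 and 4.2) | yes | polynomial | $\Omega(k/\log^2p)$ |

**Exponential information-computation gaps.** Our main result answers Question 1.

**Theorem 1.1.** *There is a universal constant $C_0$ such that the following holds. Fix $\xi\in(0,1/8)$ and $c\ge1$. Let $p$ be large, and let*
$$p^{\xi}\le k\le p^{1/4-\xi},\qquad \rho^2=\frac{C_0\ln p}{k},\qquad p^{-c}\le\delta\le \frac1k .$$
*For each of the three tasks:*

1. *A non-private algorithm solves it in near-linear time with $O(1)$ samples.*
2. *A $(1,\delta)$-DP mechanism solves it with $O(\log p)$ samples.*
3. *A polynomial-time $(1,\delta)$-DP algorithm solves it with $O(k\log p)$ samples.*
4. *Under the planted clique conjecture, every polynomial-time $(\varepsilon,\delta)$-DP algorithm needs $\Omega(k/\log^2p)$ samples, even for $\varepsilon=(p/k)^2$.*

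In terms of the dimension $d=\binom p2$, the gap is between $O(\log d)$ and nearly $d^{1/8}$. The classifier in part 4 may be any polynomial-size circuit. Corollary 4.3 gives the corresponding result for Gaussian data.

Robustness cannot explain this gap. The classification task is solvable in polynomial time from $O(1)$ samples even when a constant fraction of them are corrupted (Proposition 5.1).

**Memorization.** Following [BBFST21, FKL25], the *excess memorization* of a learner on a fixed instance is the mutual information between its output and its training set. Since the instance is fixed, information about the distribution is not counted.

**Theorem 1.2.** *Take $k,\rho$ as in Theorem 1.1. There are constants $n_0,c_0>0$ such that the following holds for $n_0\le n\le c_0k/\log^2p$. Classification from $n$ samples is possible with excess memorization $O(1)$ on every instance. Under the planted clique conjecture, every polynomial-time learner for this task has excess memorization $\Omega\big(p^2/(n\log^2p)\big)$ on some instance.*

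A single graph has $\binom p2$ bits, so for constant $n$ this is optimal up to the factor $\log^2p$.

Our proofs stop at $k=p^{1/4}$, where three-vertex statistics begin to matter. We leave the range $p^{1/4}\le k\le p^{1/2}$ open.

### 1.2 Related Work

*Privacy and robustness.* Converses to the theorem of [GH22] appear in [HKMN23, AUZ23]. The connection to robustness has also been used to give evidence for gaps in private Bayesian estimation [CDMM26]. On the algorithmic side, [CSS26] obtain efficient mechanisms whose privacy cost depends on the intrinsic dimension of several structured problems. Theorem 1.1 gives a structure that efficient mechanisms cannot fully exploit.

*Cryptographic barriers.* Hardness at conventional privacy parameters is known for data built from cryptographic objects [DNRRV09, UV11]. The closest such result is that of Bun and Zhandry [BZ16], who construct a class that is efficiently learnable but not efficiently privately learnable. Their separation is quantitatively stronger than ours, since it excludes any polynomial number of samples. However, its examples are ciphertexts of an order-revealing encryption scheme. Ours come from a standard statistical model, which is the setting [GH22] asked about.

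*Tracing and memorization.* Lemma 3.3 adapts the tracing method of [BUV14, DSSUV15], and its mutual-information version follows [XR17]. Feldman, Kornowski and Lyu [FKL25] prove an unconditional $\Omega(d/n)$ memorization bound for unstructured Gaussian means. Theorem 1.2 gives nearly the same rate for a problem where the unconditional answer is $O(1)$.

*Planted clique.* Detection and recovery with many planted communities are studied in [CX16, KVWX23]. Hirahara and Shimizu [HS24] amplify planted clique hardness by self-reductions, and Nagda and Raghavendra [NR25] show that the conjecture makes low-degree tests optimal. Proposition 6.1 is a version of the latter result, proved with the ideas of these two papers. Our entrywise changes of measure are in the style of the rejection kernels of [BBH18].

## 2 Preliminaries

**Differential privacy.** A randomized map $M$ is $(\varepsilon,\delta)$-DP if
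$$\Pr[M(X)\in A]\le e^\varepsilon\Pr[M(X')\in A]+\delta$$
for all events $A$ and all datasets $X,X'$ differing in one sample. We use one standard mechanism.

**Lemma 2.1** (Stable histogram [KKMN09, BNS16]). *Given fewer than $1/\delta$ items, add independent Laplace noise of scale $2$ to the count of each value that occurs. Publishing the values whose noisy counts exceed $1+2\ln(2/\delta)$ is $(1,\delta)$-DP.*

**Planted clique.** A *test* is a randomized circuit with a one-bit output. We identify it with its acceptance probability, a function into $[0,1]$. Let $\mathcal G(N)$ be the uniform distribution on $\{\pm1\}^{\binom N2}$. Let $\mathcal G(N,k)$ be obtained from it by setting all pairs inside a uniformly random $k$-set to $+1$. We use the usual conjecture in its non-uniform form.

**Conjecture 2.2** (Planted clique; see [Jer92, Kuč95]). *Fix $\gamma,c>0$. For all large $N$ and all $k\le N^{1/2-\gamma}$, no test $T$ of size $N^c$ has $\mathbb E_{\mathcal G(N,k)}T-\mathbb E_{\mathcal G(N)}T\ge1/2$.*

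**Conventions.** Information is measured in nats. Our reductions sample to within total variation distance $2^{-p}$, and we omit these negligible errors.

**The hard instances.** Let $\lambda=p/(10k)$. To draw $(\sigma_0,\sigma_1,\sigma_2)\sim\Pi$, choose three independent $\mathrm{Poisson}(\lambda)$ numbers of communities. Place all the communities uniformly at random, subject to being mutually disjoint. If they do not fit, leave all three structures empty.

With probability $1-e^{-\Omega(\lambda)}$, they fit and all three structures are admissible. In that case $(\sigma_0,\sigma_1)$ is a valid classification instance.

## 3 A Meta-Theorem for Efficient Private Mechanisms

This section shows that an efficient private mechanism cannot release an efficient test that recognizes fresh samples from its own population.

**Theorem 3.1** (Meta-Theorem). *Assume Conjecture 2.2 and fix $\xi,c>0$. Let $p$ be large, $p^\xi\le k\le p^{1/4-\xi}$, and*
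$$1\le n\le\frac1{130\rho^2\ln p}.\tag{1}$$
*Let $M$ be a randomized circuit of size $p^c$ that takes a structure and $n$ graphs and outputs a test. Draw $(\sigma_0,\sigma_1,\sigma_2)\sim\Pi$ and $X\sim P_{\sigma_1}^n$. Let $h=M(\sigma_0,X)$, and let $x^{(j)}\sim P_{\sigma_j}$ be fresh samples. Then*
$$\big|\mathbb E\,h(x^{(1)})-\mathbb E\,h(x^{(2)})\big|\le O\Big(\frac1k+\frac{k^2}{\sqrt p}+k\rho^2\Lambda\Big)$$
*in either of the following cases.*

*(i) $M(\sigma_0,\cdot)$ is $(\varepsilon,\delta)$-DP for every $\sigma_0$, and $\Lambda=n\big(\sqrt{1+\varepsilon}/p+\delta\big)$.*

*(ii) $I(h;X)\le J$ for every fixed pair of vertex-disjoint admissible structures $\sigma_0,\sigma_1$, and $\Lambda=\sqrt{nJ}/p$.*

**Overview.** Planted clique reductions usually show that data are indistinguishable from noise. That is false here: in the setting of Theorem 1.1, the inner product of two samples reveals whether they share their communities. We must instead measure the small contribution of each of the roughly $p/k$ communities, to precision $o(k/p)$.

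We do this in three steps. Efficiency implies that a community contributes the same as $\binom k2$ separate biased pairs. Privacy implies that a single biased pair contributes very little. A Poisson interpolation then adds up the contributions.

A *context* consists of vertex-disjoint admissible structures $\sigma_0,\sigma$, another structure $\sigma'$, and a set $U$ of $m=\lfloor p/2\rfloor$ vertices untouched by all three. For sets $A,A'$ of pairs in $U$, let $\Phi(A,A')=\mathbb E\,h(x)$ with $h=M(\sigma_0,X)$, where:

- the training graphs $X$ have mean $\rho$ on $E(\sigma)\cup A$;
- the test graph $x$ has mean $\rho$ on $E(\sigma')\cup A'$;
- all other entries have mean zero, and all entries are independent.

The interaction between training and test data created by $A$ is
$$\Gamma(A)=\Phi(A,A)-\Phi(A,\emptyset)-\Phi(\emptyset,A)+\Phi(\emptyset,\emptyset).$$

The next two lemmas hold in every context, under the hypotheses of Theorem 3.1. In them, $S$ is a uniform $k$-subset of $U$ and $e$ is a uniform pair in $U$. We prove them in Section 6.

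**Lemma 3.2** (Efficiency).
$$\Big|\mathbb E_S\,\Gamma\big(\tbinom S2\big)-\tbinom k2\,\mathbb E_e\,\Gamma(\{e\})\Big|=O\Big(\frac1p+\frac{k^3}{p^{3/2}}\Big).$$

**Lemma 3.3** (Tracing).
$$|\mathbb E_e\,\Gamma(\{e\})|=O\Big(\frac{\rho^2\Lambda}p+p^{-5}\Big).$$

*Proof of Theorem 3.1.* For counts $r=(r_0,r_1,r_2,r_3)$, place $|r|=\sum_jr_j$ disjoint communities uniformly at random, with $r_j$ of type $j$. Type $0$ forms $\sigma_0$. Types $1$ and $2$ form the training structure $\sigma$. Types $1$ and $3$ form the test structure $\sigma'$. Let $\Psi(r)$ be the resulting value of $\mathbb E\,h(x)$, with $\Psi(r)=0$ if the communities do not fit.

For $u\in[0,1]$, take the counts to be independent Poisson variables with means
$$\lambda,\qquad u\lambda,\qquad(1-u)\lambda,\qquad(1-u)\lambda,$$
and put $\psi(u)=\mathbb E\,\Psi(r)$. Up to $e^{-\Omega(\lambda)}$, we have $\psi(1)=\mathbb E\,h(x^{(1)})$ and $\psi(0)=\mathbb E\,h(x^{(2)})$.

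For bounded $f$ and $N\sim\mathrm{Poisson}(t)$, we have $\frac d{dt}\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)]$. Writing $\mathbf 1_j$ for one extra community of type $j$, this gives
$$\psi'(u)=\lambda\,\mathbb E\big[\Psi(r+\mathbf 1_1)-\Psi(r+\mathbf 1_2)-\Psi(r+\mathbf 1_3)+\Psi(r)\big].\tag{2}$$

Except with probability $e^{-\Omega(\lambda)}$, uniformly in $u$, we have $|r|\le5\lambda$, $r_0\ge\lambda/2$ and $r_1+r_2\ge\lambda/2$. Fix such an $r$. Its communities cover at most $p/2$ vertices. We may therefore place the extra community by choosing a uniform $m$-set $U$ of uncovered vertices, and then a uniform $k$-set $S\subseteq U$.

The bracket in (2) is thus an average of $\mathbb E_S\Gamma(\binom S2)$ over contexts. By Lemmas 3.2 and 3.3, its absolute value is
$$O\Big(\frac1p+\frac{k^3}{p^{3/2}}+\frac{k^2\rho^2\Lambda}p\Big).$$
Multiply by $\lambda=p/(10k)$ and integrate over $u$. ∎

## 4 Lower Bounds in Private Statistics

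Throughout this section we assume Conjecture 2.2 and take $p^\xi\le k\le p^{1/4-\xi}$. "Private" means $(\varepsilon,\delta)$-DP with $\varepsilon\le(p/k)^2$ and $\delta\le1/k$. For these parameters, (1) gives
$$k\rho^2\Lambda=O(n\rho^2)=O(1/\log p),$$
so the bound in Theorem 3.1(i) is $o(1)$.

### 4.1 Private Classification

**Corollary 4.1.** *Every polynomial-time private algorithm for classification uses more than $1/(130\rho^2\ln p)$ samples.*

*Proof.* Suppose a learner succeeds with $n$ satisfying (1). Define $M(\sigma_0,X)$ as follows. Draw uniform labels $y_1,\dots,y_n$. If $y_i=1$, use $(X_i,1)$ as the $i$-th example. Otherwise use a fresh sample from $P_{\sigma_0}$ with label $0$. Run the learner on these examples and output its classifier $h$.

This mechanism is private, and its examples are correctly distributed for the instance $(\sigma_0,\sigma_1)$. Theorem 3.1 gives
$$|\mathbb Eh(x^{(1)})-\mathbb Eh(x^{(2)})|=o(1).$$
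The prior $\Pi$ is symmetric, so we may instead give the mechanism $\sigma_1$ and samples from $P_{\sigma_0}$, exchanging the roles of the labels. This produces the same joint law of $(\sigma_0,\sigma_1,\sigma_2,h)$, so
$$|\mathbb Eh(x^{(0)})-\mathbb Eh(x^{(2)})|=o(1).$$
But accuracy requires $\mathbb Eh(x^{(1)})-\mathbb Eh(x^{(0)})\ge1-2\beta-o(1)$, a contradiction. ∎

### 4.2 Private Estimation and Sampling

**Corollary 4.2.** *If $\rho^2\ge C_0\ln p/k$, the same lower bound holds for estimation and for sampling.*

*Proof.* Suppose an estimator succeeds with $n$ satisfying (1), and run it on samples from $P_{\sigma_1}$. Put $D=\lambda\binom k2\rho^2=\Omega(p\log p)$ and
$$h(x)=\mathbf 1\{\langle\hat\mu,x\rangle\ge D/2\}.$$
Given $\hat\mu$ and the structures, $\langle\hat\mu,x^{(j)}\rangle$ has mean $\rho\sum_{e\in E(\sigma_j)}\hat\mu_e$ and standard deviation at most $p$.

With probability $1-o(1)$, each structure has $(1+o(1))\lambda$ communities. If $\hat\mu$ is also accurate, the mean is at least $(3/4-o(1))D$ for $j=1$ and at most $(1/4+o(1))D$ for $j=2$. Chebyshev's inequality gives $\mathbb Eh(x^{(1)})\ge1-\beta-o(1)$ and $\mathbb Eh(x^{(2)})\le\beta+o(1)$. This contradicts Theorem 3.1.

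By Proposition 5.1 below, a true sample is an accurate estimate with probability $1-o(1)$. A sampler is therefore an estimator with failure probability $\beta+o(1)$, and the same bound applies. ∎

Corollaries 4.1 and 4.2 prove part 4 of Theorem 1.1.

### 4.3 Gaussians with Sparse Means

**Corollary 4.3.** *In the classification task, replace $P_\sigma$ by $\mathcal N(\theta\mathbf 1_{E(\sigma)},I)$ with $\theta^2=4C_0\ln p/k$. Parts 1–3 of Theorem 1.1 still hold, and every polynomial-time private learner needs $\Omega(k/\log^3p)$ samples.*

*Proof.* Taking the sign of each entry gives the graph model with $\rho\ge\theta/2$, so the algorithms of Section 5 apply.

For the lower bound, let $w=4\sqrt{\ln p}$ and $\rho=2\theta w$, and let $\phi$ be the standard normal density. Put $Q(t)=e^{\theta(t-\theta/2)}$ if $|t-\theta/2|\le w$, and $Q(t)=1$ otherwise. This interval has equal mass under $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$, so $\int\phi Q=1$. Also $|Q-1|\le\rho$. We can therefore map a bit $z\in\{\pm1\}$ to a real number with density
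$$\phi(t)\Big(1+z\,\frac{Q(t)-1}\rho\Big).$$
An unbiased bit becomes $\mathcal N(0,1)$. A bit of mean $\rho$ gets density $\phi Q$, which is within total variation distance $p^{-7}$ of $\mathcal N(\theta,1)$.

Apply this map to every training and test entry. It preserves privacy, and it turns a Gaussian learner with $n\le p$ samples into a graph learner with additional error $o(1)$. Corollary 4.1 finishes the proof. ∎

### 4.4 Memorization

*Proof of the lower bound in Theorem 1.2.* Choose $c_0$ so that (1) holds. Suppose an efficient learner has excess memorization at most $J$ on every instance. In the proof of Corollary 4.1, $h$ depends on $X$ only through the labeled examples, so $I(h;X)\le J$ by data processing. Repeating that proof with case (ii) of Theorem 3.1 gives
$$1-2\beta-o(1)\le O\big(k\rho^2\sqrt{nJ}/p\big).$$
Since $k\rho^2=C_0\ln p$, we get $J=\Omega(p^2/(n\log^2p))$. ∎

## 5 Matching Algorithms

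This section uses no complexity assumption. We take $\rho^2\ge C_0\ln p/k$ for a large enough constant $C_0$.

### 5.1 Fast Algorithms without Privacy

**Proposition 5.1.** *One sample solves sampling exactly, and solves estimation with probability $1-o(1)$. Classification is solvable in near-linear time with $O(1)$ samples, even if an adversary inspects them and replaces a $0.01$ fraction.*

*Proof.* For the first two tasks, output the sample. By Hoeffding's inequality and a union bound, it fails as an estimate with probability at most $2p^k\exp(-\binom k2\rho^2/32)=o(1)$.

For classification, take one example $X^{(y)}$ of each label $y$, and predict $1$ when $\langle X^{(1)}-X^{(0)},x\rangle>0$. This is the nearest-neighbor rule. For $x\sim P_{\sigma_1}$, the statistic has variance at most $2p^2$ and mean
$$\rho^2|E(\sigma_1)\setminus E(\sigma_0)|=\Omega(p\log p).$$
The other class is symmetric, so the error is $o(1)$.

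To handle corruptions, take a majority vote over all pairs of oppositely labeled examples. For a large constant $n$, each label initially occurs at least $0.4n$ times with probability $1-\beta/2$. Then at least $(0.39n)^2$ of the at most $n^2/4$ voting pairs are uncorrupted, which is a majority. With probability $1-o(1)$, all oppositely labeled pairs in the original dataset vote correctly. ∎

### 5.2 Private Mechanisms

The next lemma is a version of the exact recovery bound of [CX16]. We include a proof because the number of communities is unknown here.

**Lemma 5.2.** *Let $x\sim P_\sigma$ with $\sigma$ admissible. With probability at least $1-p^{-10}$, $\sigma$ is the unique structure $\tau$ maximizing $\sum_{e\in E(\tau)}(x_e-\rho/2)$.*

*Proof.* Let $\tau\ne\sigma$ and $\Delta=|E(\tau)\triangle E(\sigma)|$. The score of $\tau$ minus that of $\sigma$ is a sum of $\Delta$ independent terms, each with mean $-\rho/2$ and range $2$. It is nonnegative with probability at most $e^{-\rho^2\Delta/8}$.

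We now count the structures with a given $\Delta$. For $S\in\tau\setminus\sigma$, let $t(S)=k-\max_{S'\in\sigma}|S\cap S'|\ge1$. Each vertex of $S$ lies in at least $\min\{t(S),k-1\}\ge t(S)/2$ pairs of $\binom S2\setminus E(\sigma)$. Hence $\sum_St(S)\le4\Delta/k$. Likewise, each community in $\sigma\setminus\tau$ contains at least $k/2$ pairs outside $E(\tau)$, so $|\sigma\setminus\tau|\le2\Delta/k$. In particular, $\Delta\ge k/4$.

To describe $\tau$ given $\sigma$, name one vertex of each deleted community. Then, for each new $S$, name its closest old community, the $t(S)$ vertices removed and the $t(S)$ vertices added. This takes $O(\Delta/k)$ vertex names and separators, so there are $p^{O(\Delta/k)}$ choices. The union bound is
$$\sum_{k/4\le\Delta\le p^2}p^{(O(1)-C_0/8)\Delta/k}\le p^{-10}.\qquad∎$$

**Proposition 5.3.** *For $p^{-c}\le\delta\le1/k$ and $k\ge p^\xi$, each task has a $(1,\delta)$-DP mechanism using $O(\log p)$ samples, and a polynomial-time one using $O(k\log p)$ samples.*

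*Proof.* It suffices to publish the unknown structures privately, since we can then draw new samples and apply Proposition 5.1.

For the first mechanism, apply Lemma 5.2 to each of $O(\log p)$ samples, keeping the label if there is one. With probability $1-o(1)$, every result is correct and each correct value occurs at least $10\ln(2/\delta)$ times. Lemma 2.1 then publishes these values with probability $1-o(1)$.

For the efficient mechanism, form $O(\log p)$ disjoint batches of $O(\log p/\rho^2)=O(k)$ samples. In each batch, and for each label, select the pairs whose empirical mean exceeds $\rho/2$. By Hoeffding's inequality, every batch recovers the sets $E(\sigma)$ exactly with probability $1-o(1)$. Apply Lemma 2.1 to the batch results.

In both mechanisms a sample affects only one item of the histogram, so privacy holds on all inputs. ∎

This completes the proof of Theorem 1.1.

*Proof of the upper bound in Theorem 1.2.* Apply Lemma 5.2 to the first example of each label. Output the randomized classifier that samples one graph from each recovered structure and applies the nearest-neighbor rule. If a label is missing, output a constant classifier. The error is at most $2^{1-n}+o(1)$.

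The output has an $O(p\log p)$-bit description. On a fixed instance, it is determined by which labels occur, except with probability $2p^{-10}$. By Fano's inequality its entropy is at most $\ln3+o(1)$, and this bounds the mutual information. ∎

## 6 Omitted Proofs from Section 3

### 6.1 A Planted Clique Acts One Pair at a Time

For a set $H$ of pairs, let $\chi_H(G)=\prod_{e\in H}G_e$ and $\hat T(H)=\mathbb E_{\mathcal G(m)}[T\chi_H]$. Let $v(H)$ be the number of vertices that $H$ touches.

**Proposition 6.1.** *Assume Conjecture 2.2, and fix $\zeta\in(0,1/4)$ and $c>0$. For all large $m$, all $k\le m^{1/4-\zeta}$ and every test $T$ of size $m^c$,*
$$\Big|\mathbb E_{\mathcal G(m,k)}T-\mathbb E_{\mathcal G(m)}T-\tbinom k2\,\mathbb E_e\,\hat T(\{e\})\Big|\le\frac1m+O\Big(\frac{k^3}{m^{3/2}}\Big).$$

We first use the embedding reduction of [HS24] to turn a multiplicative advantage into an additive one.

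**Lemma 6.2.** *Let $k\le N_0\le N_1$ and $t=\lfloor N_1/N_0\rfloor$. Suppose a test $B$ accepts $\mathcal G(N_1,k)$ with probability $a_1>0$ and $\mathcal G(N_1)$ with probability $a_0$. Then a test of size $\mathrm{poly}(|B|,N_1,1/a_1)$ distinguishes $\mathcal G(N_0,k)$ from $\mathcal G(N_0)$ with advantage at least*
$$0.9-\frac{4a_0}{a_1}-4\sqrt{\frac{2\ln(1/a_1)}t}.$$

*Proof.* By randomly relabeling vertices, assume $B$ is permutation-invariant. For a graph $Z$ on $[N_0]$, let $g(Z)$ be the probability that $B$ accepts a uniformly random extension of $Z$ to $[N_1]$. Under $\mathcal G(N_0)$, Markov's inequality gives $\Pr[g\ge a_1/4]\le4a_0/a_1$.

In the planted case, invariance lets us assume that the clique is $[k]$. Let $\pi$ be the law of $\mathcal G(N_1,k)$ with this clique, and let $\nu$ have density $B/a_1$ with respect to $\pi$. Then $\mathrm{KL}(\nu\|\pi)\le\ln(1/a_1)$.

Choose disjoint sets $V_1,\dots,V_t\subseteq[N_1]\setminus[k]$ of size $N_0-k$, with $V_1=[N_0]\setminus[k]$. The subgraphs induced on the sets $[k]\cup V_j$ are independent under $\pi$. So the divergences of their marginals under $\nu$ from those under $\pi$ sum to at most $\mathrm{KL}(\nu\|\pi)$. These divergences are equal by symmetry, and the first marginal has density $g/a_1$. Pinsker's inequality gives
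$$\mathbb E\,|g/a_1-1|\le\sqrt{2\ln(1/a_1)/t}.$$
By Markov's inequality, $\Pr[g<3a_1/4]$ is at most four times this bound.

The new test estimates $g$ to within $a_1/8$, with failure probability $1/20$, and accepts if the estimate is at least $a_1/2$. ∎

*Proof of Proposition 6.1.* Random relabeling changes none of the three terms, so assume $T$ is permutation-invariant. A set $H$ with $v(H)=v$ has at least $\binom mv$ isomorphic copies, all with the same coefficient. Parseval's identity gives
$$|\hat T(H)|=O(m^{-v/2})\qquad\text{for }v=v(H)\le6.\tag{3}$$

The mean of $\chi_H$ under $\mathcal G(m,k)$ is the probability that the clique contains all vertices of $H$. This is at most $(k/m)^{v(H)}$. In the Fourier expansion of $\mathbb E_{\mathcal G(m,k)}T$, the empty set and the single pairs contribute exactly
$$\mathbb E_{\mathcal G(m)}T+\tbinom k2\,\mathbb E_e\hat T(\{e\}).$$
For $v\le 6$ there are $O(m^v)$ sets with $v(H)=v$. By (3), those with $3\le v\le6$ contribute $O(k^3/m^{3/2})$.

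It remains to show that $R=\sum_{v(H)\ge7}\hat T(H)\chi_H$ satisfies $|\mathbb E_{\mathcal G(m,k)}R|\le1/m$. Suppose otherwise. Let $N_1=\lfloor\sqrt m\rfloor$. For a graph $Y$ on $[N_1]$, let $F(Y)$ be the mean of $R$ over uniformly random extensions of $Y$ to $[m]$. Equivalently, $F$ consists of the terms of $R$ supported inside $[N_1]$. It has three properties.

- *Large planted mean.* By invariance, $\mathbb E_{\mathcal G(N_1,k)}F=\mathbb E_{\mathcal G(m,k)}R$. So $\mathbb E_{\mathcal G(N_1,k)}|F|>1/m$.
- *Small null second moment.* By invariance, we may replace $[N_1]$ by a random set of the same size in Parseval's identity. This gives
$$\mathbb E_{\mathcal G(N_1)}F^2\le\sum_{v(H)\ge7}\hat T(H)^2(N_1/m)^{v(H)}\le m^{-7/2}.$$
- *Bounded and estimable.* $F(Y)$ is the mean of $T$ over extensions of $Y$, minus the terms inside $[N_1]$ with $v(H)\le6$. By (3),
$$|F|\le1+\sum_{v\le6}O(N_1^vm^{-v/2})=O(1).$$
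The mean and the $O(m^3)$ coefficients can all be estimated by sampling. So $F(Y)$ can be estimated in polynomial time to within $1/(10m)$, with failure probability $2^{-m}$.

Let $B$ accept when the estimate of $|F(Y)|$ is at least $3/(8m)$. In the planted case, the first and third properties give $|F|\ge1/(2m)$ with probability $\Omega(1/m)$. Hence $a_1=\Omega(1/m)$. In the null case, the second property gives
$$a_0\le\Pr\big[|F|\ge1/(4m)\big]+2^{-m}=O(m^{-3/2}).$$

Apply Lemma 6.2 with $N_0=\lfloor m^{1/2-\zeta}\rfloor$, so that $t=\Omega(m^\zeta)$. We obtain a polynomial-size test with advantage $0.9-o(1)$. Since $k\le N_0^{1/2-\zeta}$ for large $m$, this contradicts Conjecture 2.2. ∎

### 6.2 Proof of Lemma 3.2

To embed a clique in the samples, we spread each of its entries over up to $n+1$ weakly biased bits. This requires a bounded likelihood ratio.

**Lemma 6.3.** *Assume (1). Let $s\le n+1$, let $z\in\{\pm1\}^s$ be uniform, and put $L_i=\prod_{j\le i}(1+\rho z_j)$. Let $\tilde L$ be the final value of this martingale, stopped when it first exceeds $3/2$. Then*
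$$0\le\tilde L\le2,\qquad\mathbb E\tilde L=1,\qquad\mathbb E|L_s-\tilde L|\le4p^{-5}.$$
*Moreover, $\tilde L-1=\rho\sum_i\ell_iz_i$, where $\ell_i\in[0,2]$ depends only on $z_1,\dots,z_{i-1}$.*

*Proof.* Take $\ell_i=L_{i-1}\mathbf 1\{\max_{j<i}L_j\le3/2\}$. This gives the representation of $\tilde L$ and its mean. Condition (1) implies $\rho\le1/3$, so $0\le\tilde L\le2$.

Let $\mathcal E$ be the event that the martingale exceeds $3/2$. Since $\ln L_i\le\rho\sum_{j\le i}z_j$ and $s\le2n$, the maximal Hoeffding inequality gives
$$\Pr[\mathcal E]\le\exp\Big(-\frac{\ln^2(3/2)}{2s\rho^2}\Big)\le p^{-5}.$$
Outside $\mathcal E$ we have $L_s=\tilde L$. Optional stopping gives $\mathbb E[L_s\mathbf 1_{\mathcal E}]=\mathbb E[\tilde L\mathbf 1_{\mathcal E}]\le2p^{-5}$, which proves the remaining bound. ∎

*Proof of Lemma 3.2.* Consider three patterns of bias: in both the training and test graphs, in the training graphs only, and in the test graph only. They involve $s=n+1$, $n$ and $1$ bits per pair, respectively. Write $\Phi_*(A)$ for the corresponding quantity $\Phi(A,A)$, $\Phi(A,\emptyset)$ or $\Phi(\emptyset,A)$.

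For each pattern, define a test $T$ on graphs $G$ with vertex set $U$, with the context hardwired. Independently for each pair $e$ in $U$, draw its $s$ relevant bits $z$ with probability
$$2^{-s}\big(1+G_e(\tilde L(z)-1)\big).$$
By Lemma 6.3 this is a distribution, and it can be sampled by rejection. Draw all other bits as in the definition of $\Phi(\emptyset,\emptyset)$. Run $M$ and output $h(x)$. This test has polynomial size.

If $G_e$ is uniform, the $s$ bits are exactly uniform. If $G_e=1$, they are within total variation distance $2p^{-5}$ of independent bits of mean $\rho$. Therefore
$$\mathbb E_{\mathcal G(m)}T=\Phi(\emptyset,\emptyset),\qquad\mathbb E_{\mathcal G(m,k)}T=\mathbb E_S\Phi_*\big(\tbinom S2\big)+O(k^2p^{-5}),$$
and
$$\hat T(\{e\})=\mathbb E_{\mathcal G(m)}[T\mid G_e=1]-\mathbb E_{\mathcal G(m)}T=\Phi_*(\{e\})-\Phi(\emptyset,\emptyset)+O(p^{-5}).$$
Proposition 6.1 with $\zeta=\xi/2$ gives
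$$\mathbb E_S\Phi_*\big(\tbinom S2\big)-\Phi(\emptyset,\emptyset)=\tbinom k2\big(\mathbb E_e\Phi_*(\{e\})-\Phi(\emptyset,\emptyset)\big)+O\Big(\frac1p+\frac{k^3}{p^{3/2}}\Big).$$
Subtract the identities for the second and third patterns from the identity for the first. ∎

### 6.3 Proof of Lemma 3.3

*Proof.* Let $X\sim P_\sigma^n$, $h=M(\sigma_0,X)$ and $x\sim P_{\sigma'}$. All entries inside $U$ are then unbiased. Biasing a pair $e$ has likelihood ratio $L_e=\prod_i(1+\rho X_{i,e})$ in the training graphs, and $1+\rho x_e$ in the test graph. Define $W_e(h)=\mathbb E_x[h(x)x_e]$. Then
$$\Gamma(\{e\})=\mathbb E\big[h(x)\,(L_e-1)\,\rho x_e\big]=\rho\,\mathbb E\big[W_e(h)(L_e-1)\big].$$
The functions $x_e$ for $e\in\binom U2$ are orthonormal, so $\sum_eW_e(h)^2\le1$ for every $h$.

By Lemma 6.3, we may replace $L_e-1$ by $\rho\sum_i\ell_{i,e}X_{i,e}$ at a cost of $4p^{-5}$. Here $\ell_{i,e}\in[0,2]$ depends only on the earlier samples $X_{<i}$. Averaging over $e$ gives
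$$\mathbb E_e\Gamma(\{e\})=\frac{\rho^2}{\binom m2}\sum_{i=1}^n\mathbb EZ_i+O(p^{-5}),\qquad Z_i=\sum_{e\in\binom U2}W_e(h)\,\ell_{i,e}\,X_{i,e}.$$
It suffices to show that $|\sum_i\mathbb EZ_i|=O(p\Lambda)$. The coefficient vector $(W_e(h)\ell_{i,e})_e$ always has Euclidean norm at most $2$. In particular, $|Z_i|\le p$.

*Case (i).* Let $h'$ be the output of $M$ when $X_i$ is replaced by an independent copy. Define $Z_i'$ like $Z_i$, with $h'$ in place of $h$. Now $X_i$ is independent of the coefficients, so Hoeffding's inequality gives $\Pr[Z_i'>t]\le e^{-t^2/8}$. Applying privacy conditionally on the two datasets,
$$\Pr[Z_i>t]\le\min\{1,e^{\varepsilon-t^2/8}\}+\delta.$$
Integrating over $0\le t\le p$ yields
$$\mathbb EZ_i\le\sqrt{8\varepsilon}+\sqrt{2\pi}+\delta p.$$
The same bound holds for $-Z_i$. Summing over $i$ proves the claim.

*Case (ii).* Condition on $X_{<i}$. Under the product of the conditional marginals of $h$ and $X_i$, we have $\mathbb Ee^{tZ_i}\le e^{2t^2}$ for all real $t$. The Donsker–Varadhan inequality gives
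$$t\,\mathbb EZ_i\le I(h;X_i\mid X_{<i})+2t^2.$$
By the chain rule, $t\sum_i\mathbb EZ_i\le J+2nt^2$. Optimizing over $t$ gives $|\sum_i\mathbb EZ_i|\le\sqrt{8nJ}$, as required. ∎

## References

- [AUZ23] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.
- [BBFST21] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BNS16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [BZ16] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC 2016.
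- [CDMM26] S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [CX16] Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. JMLR, 2016.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DNRRV09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
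- [GH22] K. Georgiev, S. B. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. arXiv:2211.00724.
- [HKMN23] S. B. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
- [HS24] S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.
- [Jer92] M. Jerrum. Large cliques elude the Metropolis process. Random Structures & Algorithms, 1992.
- [KKMN09] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.
- [Kuč95] L. Kučera. Expected complexity of graph partitioning problems. Discrete Applied Mathematics, 1995.
- [KVWX23] P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? COLT 2023.
- [NR25] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.
- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.
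- [XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.
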